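# THE COST OF LARGE WAVES IN SPARSE CONTROL OF THE KORTEWEG-DE VRIES-BURGERS EQUATION ON A BOUNDED DOMAIN

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the KdV-Burgers equation on a bounded interval with viscosity $0<\gamma\le1$, started from rest and driven by a control in $\mathcal M(\Omega,L^2(I))$. We prove that creating a wave of $L^2$ norm $A$ costs at least $c\sqrt\gamma A^{3/2}$, whatever the time horizon and the number of point sources. On a fixed horizon we also bound the state in $L^2(I\times\Omega)$ and $L^2(I,H^1_0(\Omega))$ by the powers $1/2$ and $3/4$ of $\|u\|/\gamma$. Examples show that all three exponents are optimal, as is the dependence on $\gamma$ in the last two bounds. The first bound fails if the sources are allowed to move.

**Key words.** Sparse optimal control, Korteweg-de Vries-Burgers equation, control cost, Miura map, compensated compactness

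**AMS subject classifications.** 35Q53, 35Q93, 49J20, 35B45

## 1. Introduction

The forced Korteweg-de Vries-Burgers equation models long waves in a viscous flow over an uneven bottom. A step of variable height in the bottom acts as a point source $u_i(t)\delta_{x_i}$. To decide where to place such steps and how to move them, Boulanger and Trautmann [2] introduced the problem

$$\min_{u\in\mathcal M(\Omega_c,L^2(I))}\ \tfrac12\|y-z_1\|^2_{L^2(I\times\Omega_o)}+\tfrac12\|y(T)-z_2\|^2_{L^2(\Omega_o)}+\alpha\|u\|_{\mathcal M}.\tag{1.1}$$

Here $I=(0,T)$, the sets $\Omega_c,\Omega_o$ lie in $\Omega=(0,L)$, and $\|\cdot\|_{\mathcal M}$ is the total variation norm of $L^2(I)$-valued measures. For a fluid initially at rest the state solves

$$\begin{cases}y_t+y_x+y_{xxx}+yy_x-\gamma y_{xx}=u&\text{in }I\times\Omega,\\ y(\cdot,0)=y(\cdot,L)=y_x(\cdot,L)=0&\text{in }I,\\ y(0,\cdot)=0&\text{in }\Omega.\end{cases}\tag{1.2}$$

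Their analysis uses the embeddings $\mathcal M(\Omega,L^2(I))\hookrightarrow L^2(I,\mathcal M(\Omega))\hookrightarrow L^2(I,H^{-1}(\Omega))$. For $\gamma>0$ it gives a unique global solution with

$$\sqrt\gamma\,\|y\|_{C(\bar I,L^2(\Omega))}+\gamma\|y_x\|_{L^2(I\times\Omega)}\le C\|u\|_{\mathcal M},\tag{1.3}$$

see [2, Theorem 3.9, (3.18), (3.19)]. So the cost of a wave is at least proportional to its size.

We determine the true growth of this cost. For $0<\gamma\le1$ we prove

$$\|u\|_{\mathcal M}\ge c\sqrt\gamma\,\|y\|_{C(\bar I,L^2(\Omega))}^{3/2},\tag{1.4}$$

$$\|u\|_{\mathcal M}\ge c_T\,\gamma\,\|y\|^2_{L^2(I\times\Omega)},\qquad \|u\|_{\mathcal M}\ge c_T\,\gamma\,\|y_x\|^{4/3}_{L^2(I\times\Omega)},\tag{1.5}$$

where $c$ depends only on $L$, and $c_T$ only on $L$ and $T$. None of the three exponents can be raised on $\mathcal M(\Omega,L^2(I))$, and the factor $\gamma$ in (1.5) is optimal. Inequality (1.4) is false in $L^2(I,\mathcal M(\Omega))$, so it cannot be reached through the embeddings above. One consequence is that the optimal value of (1.1) is at least a fixed multiple of $\|z_1\|^2$, however smooth the target is.

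The well-posedness theory on an interval is developed in [1, 14]. Quantitative control costs have been obtained for the linearized equation, for instance in [11]. To our knowledge, (1.3) was the best available bound for large controls in (1.2).

The proof has two parts. The first bounds $y$ in $L^\infty_xL^2_t$, the norm against which the control does work, by its space-time $L^2$ norm plus explicit terms. The constant does not depend on the size of the solution. This is a nonlinear relative of the smoothing estimates of Kato [8] and Kenig, Ponce and Vega [9]. It combines a virial identity of the type used by Muñoz and Ponce [13] with a scale-invariant regularity criterion in the spirit of [4]. The criterion rests on the Miura–Gardner map [12], which Buckmaster and Koch [3] used for local smoothing in $H^{-1}(\mathbb R)$.

The second part shows that a large, long-lived wave dissipates strongly unless it is strongly forced. We argue by rescaling and compactness, as Giacomelli and Otto [6] did for the Kuramoto–Sivashinsky equation. We use a div-curl interaction identity [7, 15], in which one density is the diagonal Green's function of the Lax operator, as studied by Killip and Vişan [10]. We also use that a boundary flux degenerates at one spectral value. Zhuo and Liu [16] found such a degeneracy for the Dirichlet eigenvalues.

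Section 2 collects basic identities. Sections 3 and 4 contain the two parts just described. Section 5 proves the lower bounds and applies them to (1.1), and Section 6 gives the examples. Three technical lemmas are proved in the appendix.

## 2. Control space and state equation

Throughout, $0<\gamma\le1$ and $\|\cdot\|$ is the spatial $L^2$ norm. Constants $c,C$ depend only on $L$ and on their subscripts. We put $r_L=\min(1,L/4)$ and extend $y$ by zero outside $\Omega$.

It suffices to prove (1.4) and (1.5) for $u\in C_c^\infty(I\times\Omega)$. Indeed, cutting off and mollifying approximates any $u\in\mathcal M(\Omega,L^2(I))$ in $L^2(I,H^{-1}(\Omega))$ without increasing $\|u\|_{\mathcal M}$. By [2, Proposition A.2] and the implicit function theorem, the solution map is smooth from $L^2(I,H^{-1})$ to $\mathcal B=C(\bar I,L^2)\cap L^2(I,H_0^1)$.

Until Theorem 5.1 is proved, $u$ is such a smooth control, extended by zero to all $t\in\mathbb R$, and $y=0$ for $t\le0$. The solution map commutes with time shifts, so all time derivatives of $y$ lie in $\mathcal B$ on bounded intervals. The equation then shows that $y$ is smooth on $\mathbb R\times\bar\Omega$. We write

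$$U(t)=\|u(t)\|_{L^1(\Omega)},\qquad B(t)=y_x(t,0)^2,\qquad R_J=\int_\Omega\|u(\cdot,x)\|_{L^2(J)}\,dx,\qquad R=\|u\|_{\mathcal M}.$$

By Minkowski's inequality, $\|U\|_{L^2(J)}\le R_J$, and $\sum_iR_{J_i}^2\le R^2$ for disjoint intervals $J_i$.

Integration by parts gives

$$\frac d{dt}\|y\|^2+B+2\gamma\|y_x\|^2=2\int uy\,dx\tag{2.1}$$

and, if $\Theta(t,x)$ vanishes at $x=0$ and $x=L$,

$$\frac d{dt}\int\Theta y=\int\Big(\tfrac12\Theta_xy^2+(\Theta_t+\Theta_x+\gamma\Theta_{xx}+\Theta_{xxx})y+\Theta u\Big)-\Theta_x(t,0)y_x(t,0).\tag{2.2}$$

The *rescaling at scale $r$* about $(t_0,x_0)$ is $q(t,x)=-\frac{r^2}6y(t_0+r^3t,x_0+rx)$. It solves

$$q_t+q_{xxx}-6qq_x=F:=-aq_x+bq_{xx}+f,\qquad a=r^2,\quad b=\gamma r,\quad f=-\tfrac{r^5}6u.\tag{2.3}$$

**Lemma 2.1.** *Let $x_0\in\bar\Omega$, and let $\delta:\mathbb R\to(0,r_L]$ be such that $\delta^3$ is 1-Lipschitz. There is a locally Lipschitz function $P$ with $|P(t)|\le C\|y(t)\|$ and*

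$$\frac1\delta\int_{|x-x_0|<2\delta}y^2\,dx\le P'+C\big(\|y\|^2+U+\delta^2B+\delta^{-4}\big).$$

*Proof.* Take a smooth even $\phi\ge0$ with integral one, supported in $[-3,3]$ and positive on $[-2,2]$, such that $|\phi'|+|\phi''|\le C\sqrt\phi$. Let $\Phi(x)=\int_{-\infty}^x\phi$ and $(x_1,x_2,x_3)=(-x_0,x_0,2L-x_0)$. Set

$$\Theta=\sum_{i=1}^3\Phi\Big(\frac{x-x_i}{\delta(t)}\Big)-1-\frac xL,\qquad e(t)=\frac1\delta\sum_{i=1}^3\int\phi\Big(\frac{x-x_i}\delta\Big)y^2\,dx.$$

Then $\Theta$ is bounded and vanishes at both ends. The quadratic term in (2.2) equals $e/2-\|y\|^2/(2L)$. Since $|\delta'/\delta|\le\delta^{-3}$, the other terms on the right are bounded by $C(\delta^{-2}e^{1/2}+\|y\|+U+\delta^{-1}B^{1/2})$. Young's inequality gives the claim, with $P$ a multiple of $\int\Theta y$. ∎

## 3. A trace estimate for the state equation

For $x_0\in\bar\Omega$ consider the scale-invariant quantity

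$$\mathcal N(t_0,r)=\int_{|t-t_0|<r^3}\Big(\int_{|x-x_0|<r}y^2\,dx+rU+r^3B\Big)dt.$$

**Lemma 3.1.** *For every $K\ge1$ there are $c_K\in(0,1)$ and $C_K$ such that $r\le r_L$ and $\mathcal N(t_0,r)\le K$ imply*

$$\int_{|t-t_0|<c_Kr^3}y(t,x_0)^2\,dt\le C_K/r.$$

The proof is in Appendix A.1. We apply the lemma at a time-dependent scale.

**Proposition 3.2.** *Let $A\ge r_L^{-2}$, and let $\eta>0$ be integrable and Lipschitz on $\mathbb R$ with $|\eta'|\le A\eta$. Then*

$$\sup_{x\in\Omega}\int\eta\,y(t,x)^2\,dt\le C\int\eta\Big(\|y\|^2+U+\frac BA+A^2\Big)dt.$$

*Proof.* Denote the integral on the right by $\mathcal E$. Fix $x_0$, put $r_0=A^{-1/2}$, and let $K$ be chosen below. Define

$$d(t)=\max\{r\le r_0:\mathcal N(t,r)\le K\},\qquad\delta(t)^3=\min_s\big(d(s)^3+\tfrac12|t-s|\big).$$

We have $\mathcal N(t',r')\le\mathcal N(t,r)$ whenever $r'^3+|t-t'|\le r^3$, so $d^3$ is 1-Lipschitz. Also $\inf d>0$, because $\|y\|$ is bounded and $U,B$ are integrable. Moreover $\delta\le d$, and $\delta^3$ is $\frac12$-Lipschitz. Put

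$$h=\frac1\delta\int_{|x-x_0|<2\delta}y^2\,dx+U+\delta^2B.$$

Lemma 2.1 and $|\eta'P|\le C\eta(A^2+\|y\|^2)$ give

$$\int\eta h\le C\mathcal E+C\int\eta\,\delta^{-4}.\tag{3.1}$$

Suppose $\delta(t)<r_0$, and let $s$ attain the minimum defining $\delta(t)$. Then $\delta(s)=d(s)<r_0$, so $\mathcal N(s,d(s))=K$. For $|t'-s|<d(s)^3$ we have

$$\tfrac12d(s)^3\le\delta(t')^3\le\tfrac32d(s)^3,\qquad\delta(t')^3+|t-t'|\le3\delta(t)^3.$$

In particular $K\le2\int_{|t'-s|<d(s)^3}\delta h\,dt'$. Hence, for every $t$,

$$\delta(t)^{-4}\le A^2+\frac CK\int_{|t-t'|\le3r_0^3}\frac{\delta(t')h(t')}{(\delta(t')^3+|t-t'|)^{4/3}}\,dt'.$$

In this integral $\eta(t)\le e^3\eta(t')$. Since $\int_{\mathbb R}(\delta^3+|t|)^{-4/3}dt=6/\delta$, Fubini's theorem yields

$$\int\eta\,\delta^{-4}\le\mathcal E+\frac CK\int\eta h.$$

Fix $K$ so large that this and (3.1) imply $\int\eta\,\delta^{-4}\le C\mathcal E$.

Finally, Lemma 3.1 gives $\int_{|t'-t|<c_K\delta(t)^3}y(t',x_0)^2dt'\le C/\delta(t)$. Multiply by $\eta(t)\delta(t)^{-3}$ and integrate in $t$. Both $\eta$ and $\delta$ vary by bounded factors on each of these intervals. We obtain $\int\eta\,y(t,x_0)^2dt\le C\int\eta\,\delta^{-4}\le C\mathcal E$. ∎

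## 4. Dissipation of large waves

A wave of size $A$ crosses the channel in a time of order $1/A$. The next result concerns waves that keep their size over many such times.

**Proposition 4.1.** *There is $\Lambda=\Lambda(L)\ge r_L^{-2}$ with the following property. Let $A\ge\Lambda$, and let $J$ be an interval of length $\Lambda/A$ on which $A/2\le\|y(t)\|\le A$. Then*

$$\int_J\big(\|y_x\|^2+B\big)dt\ge A^2\qquad\text{or}\qquad R_J^2\ge A^3.$$

The proof occupies this section. Suppose that both inequalities fail along a sequence of solutions with $\Lambda\to\infty$. The data $\gamma,T,u$ may vary. Limits refer to this sequence unless stated otherwise.

### 4.1. Rescaling

Rescale at scale $A^{-1/2}$ with $x_0=0$. The domain becomes $(0,\ell)$ with $\ell=LA^{1/2}\to\infty$. The time interval has length $\Lambda\ell/L$, and $a,b\le C/\ell$. Write $\langle\cdot\rangle$ for the mean over this time interval and $[\cdot]$ for the mean over $(0,\ell)$. Then

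$$c\le[q^2]\le C,\qquad\langle[q_x^2]\rangle\to0,\qquad\int_0^\ell\langle f^2\rangle^{1/2}dx\to0,\qquad\sup_x\Big\langle\int_{x-2}^{x+2}q^2\Big\rangle\le C.\tag{4.1}$$

The last bound follows from Lemma 2.1 with $\delta=A^{-1/2}$.

Fix $0\le\phi\in C_c^\infty(\frac14,\frac34)$ with integral one. Put $\phi_\ell=\ell^{-1}\phi(\cdot/\ell)$ and $\mathbb Eh=\langle\int\phi_\ell h\,dx\rangle$. Average (2.2) over $J$ with $\Theta_x=1-\phi(x/L)$. All terms except the quadratic one are $o(A^2)$. Therefore $\mathbb Eq^2=\langle[q^2]\rangle+o(1)$.

Along a subsequence, the distribution of $q$ under $\mathbb E$ converges weakly to a probability measure $\nu$ on $\mathbb R$, and

$$\lim\mathbb Eq^2=\sigma+\int q^2\,d\nu\ge c\qquad\text{with some }\sigma\ge0.\tag{4.2}$$

We contradict this by showing that $\sigma=0$ and $\nu=\delta_0$.

### 4.2. The Green's function

For fixed $k>0$ put $\lambda=-ik^2$, $\mu=\sqrt{q-\lambda}$ and $\mu_0=\sqrt{-\lambda}$. Both roots are taken in the first quadrant. Let $\psi,\tilde\psi$ solve $\psi''=(q-\lambda)\psi$ at a fixed time, and let $\varphi=\psi\tilde\psi$. Then

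$$\operatorname{Im}(\bar\psi\psi')'=k^2|\psi|^2,\qquad\varphi'''=4(q-\lambda)\varphi'+2q_x\varphi.\tag{4.3}$$

Using (2.3), differentiation gives

$$\varphi\,(q_t-F)=\partial_x\Big(-q_{xx}\varphi+q_x\varphi'+2(q+2\lambda)\big((q-\lambda)\varphi-\psi'\tilde\psi'\big)\Big).\tag{4.4}$$

The next two lemmas are proved in Appendix A.2.

**Lemma 4.2.** *Let $G$ be the Green's function of $-\partial_x^2+q-\lambda$ on an interval of length at least 2, and let $g(x)=G(x,x)$. The boundary conditions are either Dirichlet, or $v'=hv$ with $\operatorname{Im}h\ge0$ at the left end and $\operatorname{Im}h\le0$ at the right end. If $\kappa\ge1$ and $\int_{|x'-x|<1/\kappa}|q|\le2\kappa$, then*

$$\|G(x,\cdot)\|^2+|g(x)|\le C_k\kappa,\qquad\|\partial_xG(x,\cdot)\|^2\le C_k\kappa^3,\qquad|g_x(x)|\le C_k\kappa^2.$$

**Lemma 4.3.** *Assume Dirichlet conditions on $(0,\ell)$. Let $k,w\ge1$ and $(x-w,x+w)\subset(0,\ell)$. Then*

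$$\Big|g(x)-\frac1{2\mu(x)}\Big|\le C_k(e^{1/2}+e),\qquad\text{where } e=\frac1w+\frac1{|q(x)-\lambda|^2}\int_{x-w}^{x+w}q_x^2.$$

In Lemma 4.2 we use

$$\kappa(t,x)=1+\min\Big(\sup_{|x'-x|<1}|q|^{1/2},\ \int_{x-1}^{x+1}|q|\Big).$$

By (4.1) and Sobolev's inequality, $[\kappa]$, $\langle[\kappa^4]\rangle$ and $\sup_x\langle\kappa^2\rangle$ are bounded. Consequently

$$\Big\langle[\,|q_x|\kappa^2]+\int|f|\kappa\,dx\Big\rangle\to0.\tag{4.5}$$

For $k\ge1$, apply Lemma 4.3 with fixed $w$, pass to the limit, and then let $w\to\infty$. This gives, for the Dirichlet Green's function,

$$\Big\langle\frac1\ell\int_{\ell/4}^{3\ell/4}(1+q^2)\Big|g-\frac1{2\mu}\Big|\,dx\Big\rangle\to0.\tag{4.6}$$

### 4.3. Absence of concentration

We prove $\sigma=0$. Let $k\ge1$ and take Dirichlet conditions on $(0,\ell)$. We have $g_t(x)=-\int G(x,x')^2q_t(x')\,dx'$. Applying (4.4) on $(0,x)$ and $(x,\ell)$ gives

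$$g_t=2(q+2\lambda)g_x-2q_xg+S,\qquad S=4\lambda(\psi_\ell^2-\psi_0^2)-\int G(\cdot,x')^2F(x')\,dx',$$

where $\psi_0=\partial_{x'}G(\cdot,0)$ and $\psi_\ell=\partial_{x'}G(\cdot,\ell)$. Since $g$ satisfies the third-order equation in (4.3), this can be written as

$$\rho_t=(2\rho_{xx}-j)_x+S,\qquad\rho=g-\frac1{2\mu_0},\qquad j=6qg-12\lambda\rho.$$

Put $q_*(t)=\int\phi_\ell q$ and $\Psi=\int_0^x\phi_\ell(q-q_*)$. Then $|\Psi|\le C$, and $\Psi$ is supported in $[\ell/4,3\ell/4]$. By (2.3) and integration by parts,

$$\Psi_t=\phi_\ell(3q^2-q_{xx})+\mathcal R,\qquad|\mathcal R|\le\frac C\ell\big(1+|q_x|+[\,|q_x|\,]+\|f\|_{L^1}\big),$$

with $\mathcal R$ supported in the same interval. Hence

$$\begin{aligned}\frac d{dt}\int\Psi\rho={}&\int\phi_\ell(3q^2\rho+qj)-q_*\int\phi_\ell j+\int\mathcal R\rho\\&+3\int\phi_\ell q_xg_x+\int\phi_\ell'\big(q_x\rho+2(q-q_*)g_x\big)+\int\Psi S.\end{aligned}\tag{4.7}$$

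Take time means. The left side tends to zero, since $|\int\Psi\rho|\le C_k\ell$. The first two terms of the second line tend to zero by Lemma 4.2, (4.5) and $|\phi_\ell'|\le C\ell^{-2}$.

The part of $\int\Psi S$ containing $F$ is $-\int F\Gamma$, with $\Gamma(x')=\int\Psi(x)G(x,x')^2dx$. The function $\Gamma$ vanishes at both ends, and $|\Gamma|\le C_k\kappa$, $|\Gamma'|\le C_k\kappa^2$. After integrating $bq_{xx}\Gamma$ by parts, this part is controlled by (4.5).

For the remaining part, $\psi_\ell$ solves the homogeneous equation and vanishes at $0$. Put $M=1+\|q\|_\infty$. Lemma 4.2 gives $\|\psi_\ell\|^2\le C_kM^{3/2}$, and interpolation gives $\|\psi_\ell'\|\le C_kM^{1/2}\|\psi_\ell\|$. By (4.3),

$$k^2\int(\ell-x)|\psi_\ell|^2=\int\operatorname{Im}(\bar\psi_\ell\psi_\ell')\le C_kM^2.$$

Thus $\int|\Psi||\psi_\ell|^2\le C_kM^2/\ell\le C_k(\ell^{-1}+[q_x^2]^{1/2})$, whose mean tends to zero. The same holds for $\psi_0$.

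In the first line of (4.7), (4.6) allows us to replace $g$ by $1/(2\mu)$. The parts of $\mathcal R$ involving $q_x$ or $f$ contribute $o(1)$ by (4.5). After the replacement,

$$\rho=\frac{\mu_0-\mu}{2\mu\mu_0},\qquad j=\frac{3(\mu-\mu_0)^2}\mu,\qquad3q^2\rho+qj=-\frac{3q^2}{2\mu_0}\,m_k(q),$$

where $m_k(q)=q^2\mu^{-1}(\mu+\mu_0)^{-3}$. In particular $|\rho|\le|q|/k^3$ and $|j|\le3q^2/k^3$. We conclude that

$$\limsup\big|\mathbb E\,q^2m_k(q)\big|\le Ck^{-2},$$

with $C$ independent of $k$. Since $m_k(q)\to1$ as $q\to\pm\infty$, the left side equals $|\sigma+\int q^2m_k\,d\nu|$. Moreover $|m_k|\le1$, and $m_k\to0$ pointwise as $k\to\infty$. Therefore $\sigma=0$. Equivalently, $q^2$ is uniformly integrable under $\mathbb E$.

### 4.4. The right boundary

We prove $\nu=\delta_0$. Now let $k\le1$. Let $\chi$ be a fixed smooth function of $x-\ell$ that vanishes for $x\le\ell-1$ and equals one near $\ell$. Put $p(t)=\int\chi q$. Since $q=q_x=0$ at $\ell$,

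$$\dot p+q_{xx}(\ell)=\int\big((\chi'''+a\chi'+b\chi'')q-3\chi'q^2+\chi f\big).$$

So (4.1) gives

$$\big\langle|\dot p+q_{xx}(\ell)|+p^2\big\rangle\le C.\tag{4.8}$$

Set $h=p-i/k$. Let $\psi$ solve $\psi''=(q-\lambda)\psi$ with $\psi(\ell)=1$ and $\psi'(\ell)=h$. By (4.3), $\operatorname{Im}(\bar\psi\psi')<0$ on $[0,\ell]$. Define

$$\Delta=i\psi-\psi',\qquad z=\psi/\Delta,\qquad\zeta=(q-\lambda+1)z+i.$$

Then $z$ lies in the closed disc $\mathbb D=\{(i-m)^{-1}:\operatorname{Im}m\le0\}\cup\{0\}$, so $|z|\le1$. Also

$$z_x=(q-\lambda)z^2-(iz-1)^2,\qquad\partial_x\log\Delta=-\zeta.\tag{4.9}$$

We take the continuous branch of $\log\Delta$ that is principal at $x=\ell$. It satisfies $|\log\Delta|\le C_k\ell$.

Fix $x\in[\ell/4,3\ell/4]$. Let $\tilde\psi$ be the solution with $\tilde\psi(x)=1$ and $\tilde\psi'(x)=i$. Its Wronskian $\tilde\psi'\psi-\tilde\psi\psi'$ equals $\Delta(x)$. So $\tilde g=\psi\tilde\psi/\Delta(x)$ is a diagonal Green's function on $(x,\ell)$ to which Lemma 4.2 applies. By (4.3), $\operatorname{Im}(\tilde\psi'/\tilde\psi)>0$ there. Hence

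$$|\tilde g(\ell)|=|\tilde\psi'(\ell)/\tilde\psi(\ell)-h|^{-1}\le k.$$

Integrate $(\tilde\psi'\psi_t-\tilde\psi\psi_t')'=-q_t\psi\tilde\psi$ over $(x,\ell)$. This gives $\partial_t\log\Delta(x)=\int_x^\ell\tilde gq_t-\dot p\,\tilde g(\ell)$. By (4.4) it becomes

$$\begin{aligned}2(q+2\lambda)\zeta={}&-\partial_t\log\Delta+q_{xx}z-q_x(2iz-1)+\int_x^\ell\tilde gF\\&-4\lambda h-\big(\dot p+q_{xx}(\ell)+4\lambda^2+4\lambda h^2\big)\tilde g(\ell).\end{aligned}$$

Apply $\mathbb E$. The four terms on the right of the first line tend to zero. For $q_{xx}z$, integrate by parts and use $|z_x|\le|q|+5$. For the integral, integrate $bq_{xx}\tilde g$ by parts and use (4.5); the only boundary term is $-bq_x(x)z(x)$. By (4.8), the mean of the second line is at most $Ck$ in modulus. Thus

$$\limsup|\mathbb E\,(q+2\lambda)\zeta|\le Ck.\tag{4.10}$$

It remains to identify $\zeta$. For constant $q$, every solution $\psi$ other than a multiple of $e^{-\mu x}$ has $\psi'/\psi\to\mu$ as $x\to\infty$, and $\operatorname{Im}\mu>0$. So the only solution of the first equation in (4.9) that stays in $\mathbb D$ on a right half-line is $(i+\mu)^{-1}$. By the Arzelà–Ascoli theorem, for all $M,\varepsilon>0$ there is therefore $w$ such that, if $x+w\le\ell$,

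$$|q(x)|\le M\ \text{ and }\ \int_x^{x+w}q_x^2\le\frac1w\quad\Longrightarrow\quad|z(x)-(i+\mu(x))^{-1}|\le\varepsilon.$$

By (4.1), $z-(i+\mu)^{-1}\to0$ in probability, and hence $\zeta-\mu\to0$ in probability. Since $q^2$ is uniformly integrable, (4.10) gives $|\int(q+2\lambda)\mu\,d\nu|\le Ck$. Letting $k\to0$, we find

$$\int_{q>0}q^{3/2}\,d\nu-i\int_{q<0}|q|^{3/2}\,d\nu=0.$$

So $\nu=\delta_0$. This contradicts (4.2) and proves Proposition 4.1. ∎

## 5. Lower bounds for the control cost

**Theorem 5.1.** *There are $c=c(L)>0$ and $c_T=c_T(L,T)>0$ such that, for all $T>0$, $0<\gamma\le1$ and $u\in\mathcal M(\Omega,L^2(I))$, the solution of (1.2) satisfies (1.4) and (1.5).*

*Proof of (1.4).* Let $A=\max_t\|y(t)\|=\|y(t_0)\|$. If $A\le\Lambda$, the claim follows from (1.3). It is also clear if $R^2\ge A^3$. So assume $A>\Lambda$ and $R^2<A^3$. Put

$$N=\lceil1/\gamma\rceil,\qquad J=[t_0-N\Lambda/A,\,t_0],\qquad\eta=e^{-A\operatorname{dist}(t,J)},$$

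$$Z=\sup_x\int\eta y^2\,dt,\qquad W=2\iint\eta|uy|\le2RZ^{1/2}.$$

We have $\int\eta\le C/(\gamma A)$ and $\int\eta U\le R(\int\eta)^{1/2}\le CA/\gamma$. By (2.1), $\int\eta B\le2A^2+W$. Proposition 3.2 now gives $Z\le C(A/\gamma+A^{1/2}Z^{1/2})$, so $Z\le CA/\gamma$.

Suppose $W\le A^2/2$. Since $\|y\|$ is maximal at $t_0$, (2.1) shows that $\|y\|^2\ge A^2/2$ on $J$ and that

$$\gamma\int_J(\|y_x\|^2+B)\le W.$$

Proposition 4.1, applied on $N$ consecutive intervals, bounds the left side below by $\gamma NA^2\ge A^2$. This is a contradiction. Hence $A^2<2W\le CR(A/\gamma)^{1/2}$, which is (1.4).

*Proof of (1.5).* Put $X=R/\gamma$. By (1.3) and Poincaré's inequality we may assume $X\ge1$. Now let $W=2\iint|uy|$. By (2.1), each of $\sup\|y\|^2$, $\int B$ and $\gamma\int\|y_x\|^2$ is at most $W$. The total variation of $\|y\|^2$ is at most $2W$. We claim that, for every $\tau>0$,

$$\int_0^\tau\|y\|^3dt\le C\big(\tau+W/\gamma+R^{3/2}\tau^{1/4}\big).\tag{5.1}$$

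We construct successive intervals $J_i$ in $[0,\tau]$. Start $J_i$ at the first remaining time $t_i$ with $\|y(t_i)\|\ge\Lambda$, and put $A_i=\frac43\|y(t_i)\|$. End it when $\|y\|$ reaches $A_i/2$ or $A_i$, when its length reaches $\Lambda/A_i$, or at $\tau$, whichever comes first. By uniform continuity there are finitely many intervals. Outside them $\|y\|\le\Lambda$, and on each of them $\int_{J_i}\|y\|^3\le\Lambda A_i^2$.

In the first case, $A_i^2$ is bounded by a multiple of the variation of $\|y\|^2$ on $J_i$. In the second, Proposition 4.1 gives

$$A_i^2\le\int_{J_i}(\|y_x\|^2+B)+R_{J_i}^{3/2}|J_i|^{1/4}.$$

The third case occurs at most once, and then $A_i^2\le2W$. Summation and Hölder's inequality prove (5.1).

Put $Y=W/\gamma+X^{3/2}$ and $\eta=e^{-\operatorname{dist}(t,I)}$. By (5.1), $\int\eta\|y\|^3\le C_TY$, and therefore $\int\eta\|y\|^2\le C_TY^{2/3}$. Proposition 3.2 with $A=\Lambda Y^{1/3}$ gives $\sup_x\|y(\cdot,x)\|_{L^2(I)}\le C_TY^{1/3}$. Thus $W/\gamma\le C_TXY^{1/3}$, and so $Y\le C_TX^{3/2}$. It follows that

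$$\|y\|^2_{L^2(I\times\Omega)}\le C_TX,\qquad\|y_x\|^2_{L^2(I\times\Omega)}\le C_TX^{3/2}.\qquad∎$$

**Corollary 5.2.** *Let $0<\gamma\le1$ and $\alpha>0$, and let $V(z_1,z_2)$ be the optimal value of (1.1)–(1.2).*

*(i) With $\beta=c_T\alpha\gamma$, every target satisfies $V(z_1,z_2)\ge\frac\beta{1+2\beta}\|z_1\|^2_{L^2(I\times\Omega_o)}$.*

*(ii) Let $\varphi\in C_c^\infty(\Omega)$ be supported in $\Omega_c$, with $\|\varphi\|_{L^2(\Omega_o)}>0$. Then $V(0,A\varphi)/A^{3/2}$ stays between two positive constants as $A\to\infty$.*

*Proof.* By (1.5), $V\ge\min_{s\ge0}\big(\frac12(\|z_1\|_{L^2(I\times\Omega_o)}-s)^2+\beta s^2\big)$, which gives (i). The lower bound in (ii) follows in the same way from (1.4). The upper bound comes from Example 6.1, where $y(T)=A\varphi$ and $\|y\|^2_{L^2(I\times\Omega)}=O(A)$. ∎

**Remark 5.3.** An initial state $y_0\in H^3(\Omega)$ satisfying the boundary conditions is reached from rest along $(1+t)y_0$, $-1\le t\le0$. So Theorem 5.1 holds for such data, with $\|u\|_{\mathcal M}+C_{y_0}$ on the left.

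## 6. Examples

In the first, third and fourth examples we prescribe $y$ and define $u$ by (1.2).

**Example 6.1 (every profile).** Let $0\ne\varphi\in H^3(\Omega)$ satisfy the boundary conditions. For $A\ge\max(1,1/T)$ take $y=A(1+A(t-T))_+\varphi$. The control is supported in $[T-1/A,T]\times\operatorname{supp}\varphi$, and $\|u(t)\|\le C_\varphi A^2$. Hence $\|u\|_{\mathcal M}\le C_\varphi A^{3/2}$. Together with (1.4), this shows that for fixed $\gamma$ the least cost of reaching $A\varphi$ has order exactly $A^{3/2}$.

**Example 6.2 (a single step).** Fix $x_0\in\Omega$ and let $A$ be large. Take $u=A^2\mathbf 1_{(0,1/A)}(t)\delta_{x_0}$, whose norm is $A^{3/2}$. Identity (2.2) holds for weak solutions when $\Theta$ has compact support in $\Omega$. Choose $\Theta=\Theta(x)$ with $\Theta(x_0)=1$, and integrate over $(0,1/A)$. With $M=\max_t\|y(t)\|$ we obtain $A\le C_{x_0}(M+M^2/A)$. So $M\ge c_{x_0}A$.

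For $u=A^2\delta_{x_0}$ on all of $I$, a test function in $C_c^\infty(I\times\Omega)$ similarly gives $\|y\|_{L^2(I\times\Omega)}\ge c_{x_0,T}A$. Thus one point source, at any position, attains the exponents $3/2$ and $2$.

**Example 6.3 (cnoidal waves).** We use stationary cnoidal waves, whose compatibility with the boundary conditions was observed by Doronin and Natali [5]. For real $n\ge1$ let

$$\varphi_n''+n^{-2}\varphi_n+\tfrac12\varphi_n^2=1,\qquad\varphi_n(0)=\varphi_n'(0)=0.$$

Then $\varphi_n'^2=2\varphi_n-n^{-2}\varphi_n^2-\varphi_n^3/3$, so $\varphi_n$ is periodic. Its period is continuous in $n$. As $n\to\infty$, both $\varphi_n$ and its period converge, and the limit is a nonconstant periodic function. Hence $nL$ is a multiple of the period for arbitrarily large $n$.

For these $n$, the function $y_n=n^2\varphi_n(nx)$ satisfies the boundary conditions and $y_n'+y_n'''+y_ny_n'=0$. Take $y=\theta y_n$ with $\theta(t)=\min(1,n^3t)$. Then

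$$u=\theta'y_n+(\theta^2-\theta)y_ny_n'-\gamma\theta y_n'',\qquad\|u\|_{\mathcal M}\le C_T(n^{7/2}+\gamma n^4).$$

For large $n$ we have $\|y\|_{L^2(I\times\Omega)}\ge c_Tn^2$ and $\|y_x\|_{L^2(I\times\Omega)}\ge c_Tn^3$. If also $n\ge\gamma^{-2}$, both inequalities in (1.5) are attained up to constants independent of $\gamma$.

**Example 6.4 (a moving source).** Let $Q_m(x)=12m^2\operatorname{sech}^2(mx)$, the soliton of speed $1+4m^2$. Take $\chi\in C_c^\infty(\Omega)$ equal to one on $[L/4,3L/4]$. For $0\le t\le\varepsilon n^{-2}$ put

$$y=\chi(x)\,Q_{n^3t}(x-\xi(t)),\qquad\xi(t)=\tfrac L2+t+\tfrac43n^6t^3,$$

and set $u=0$ afterwards. Choose $\varepsilon=\varepsilon(L)$ so that $\xi\le5L/8$ for large $n$. On this time interval $u=\chi(n^3\partial_mQ_m-\gamma Q_m'')+O(1)$, so $\|u(t)\|_{L^1}\le Cn^3$. Therefore

$$\|u\|_{L^2(I,\mathcal M(\Omega))}\le Cn^2,\qquad\|y(\varepsilon n^{-2})\|^{3/2}\ge cn^{9/4}.$$

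So (1.4) fails in $L^2(I,\mathcal M(\Omega))$, and hence in $L^2(I,H^{-1}(\Omega))$.

**Remark 6.5.** We do not know whether the factor $\sqrt\gamma$ in (1.4) is optimal.

## Appendix A. Local estimates

### A.1. The Miura–Gardner map

*Proof of Lemma 3.1.* Let $p$ be a spatial primitive of $-y/6$. For $x\in\bar\Omega$ put

$$\omega(t,x,\rho)=\rho\,\inf_{c\in\mathbb R}\int_{\Omega\cap(x-\rho,x+\rho)}|p(t,\cdot)-c|^2.$$

This quantity is continuous, nondecreasing in $\rho$, and invariant under rescaling. We first prove the following statement for a small absolute constant $\varepsilon_0$.

**Claim.** *Let $N\ge8$, $0\le\xi\le N$ and $X=(-N,\xi)$. Let $q$ be a smooth solution of the equation in (2.3) on $[-N^3,N^3]\times\bar X$, with*

$$|a|,|b|\le\frac1N,\qquad\iint q^2\le K,\qquad\iint|f|\le\frac KN,\qquad\omega(\cdot,\cdot,1)\le\varepsilon_0^2,$$

*where $\omega$ is formed from a primitive of $q$ on $X$. If $\xi<N$, assume also $q(\cdot,\xi)=0$ and $\int q_x(t,\xi)^2dt\le K/N$. Then*

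$$\omega(0,0,2)\le CK/N,\qquad\int_{-1}^1q(t,0)^2dt\le C_K.$$

*Step 1: construction of the map.* Let $\|v\|_*$ be the supremum of the $L^2$ norms of $v$ on unit subintervals of $X$. Fix a bump $\phi_0\ge0$ with integral one, translated into $(-N,-N+1)$. Let $\mathcal K$ be the right inverse of $\partial_x+2$ with $\int\phi_0\mathcal Kh=0$. Its kernel is bounded by $Ce^{-2|x-x'|}$. Hence

$$\|\mathcal K(vw)\|_\infty\le C\|v\|_*\|w\|_*,\qquad\|\mathcal Kh\|_{H^1}\le C\|h\|.$$

A partition of unity gives $q=\partial_xp_1+p_2$ with $\|p_1\|_*+\|p_2\|_*\le C\varepsilon_0$. Therefore $\|\mathcal Kq\|_*\le C\varepsilon_0$. For small $\varepsilon_0$, the contraction principle yields a solution of $v=\mathcal K(q-v^2)$, smooth in $(t,x)$, with

$$v_x+2v+v^2=q,\qquad\int\phi_0v=0,\qquad\|v\|_*\le C\varepsilon_0.$$

Since $\|v^2\|\le C\|v\|_*\|v\|_{H^1}$, we also have $\|v\|_{H^1}\le C\|q\|$. Interpolation on unit intervals then gives

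$$\int|v|^m\le C\|q\|^2\quad(2\le m\le6),\qquad\|v\|_\infty^m\le C\|q\|^2\quad(2\le m\le4).\tag{A.1}$$

Put $E=v_t+v_{xxx}+av_x-bv_{xx}-(2v^3+6v^2)_x$. The Miura–Gardner identity gives

$$(\partial_x+2+2v)E=f+2bv_x^2.$$

Since $\int\phi_0v_t=0$, integration by parts gives $|\int\phi_0E|\le C\|q\|$. Also $|\int_{x'}^xv|\le C\varepsilon_0(1+|x-x'|)$. Solving for $E$, we obtain

$$|E(x)|\le C\int e^{-|x-x'|}\big(|f|+|b|v_x^2\big)dx'+Ce^{-(x+N)}\|q\|.\tag{A.2}$$

*Step 2: the bound on $\omega$.* We have $(v^2)_t+j_x+2bv_x^2=2vE$, where

$$j=2vv_{xx}-v_x^2-3v^4-8v^3+av^2-2bvv_x.$$

If $\xi<N$, then $v_x=-2v-v^2$ and $v_{xx}=q_x-2(1+v)v_x$ at $x=\xi$. There the first four terms of $j$ sum to $4v^2+2vq_x\ge-q_x^2$.

Let $\chi\ge0$ be a cutoff at scale $N$, supported in $|x|<N/2$ and equal to one for $|x|\le N/4$. Multiply by $\chi$ and integrate by parts, once more in the term $\chi'vv_{xx}$. By (A.1) and (A.2),

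$$\frac d{dt}\int_X\chi v^2\le\frac CN\|q\|^2+C\|f\|_{L^1}+\mathbf 1_{\xi<N}\,q_x(t,\xi)^2.$$

At some time in $(-N^3,0)$ we have $\|v\|^2\le CK/N^3$. So $\int\chi v^2\le CK/N$ at $t=0$. A primitive of $q$ is $v+\int_0^x(2v+v^2)$, and the first assertion of the Claim follows.

*Step 3: the trace.* Let $w=\zeta v$, where $\zeta\in C_c^\infty((-2,2)^2)$ equals one on $[-1,1]^2$. Put $\xi'=\min(\xi,2)$. For $x<\xi'$ we have $w_t+w_{xxx}=\partial_xg_1+g_2$, with

$$\begin{aligned}g_1&=3\zeta_xv_x+\zeta(bv_x+2v^3+6v^2),\\ g_2&=\zeta(E-av_x)+(\zeta_t+\zeta_{xxx})v-\zeta_x(bv_x+2v^3+6v^2).\end{aligned}$$

By (A.1), (A.2) and the boundary relation for $v_x$,

$$\|g_1\|_{L^1_xL^2_t}+\|g_2\|_{L^1_tL^2_x}+\|w_x(\cdot,\xi')\|_{L^2_t}\le C_K.$$

Extend $g_1,g_2$ by zero. Let $V$ solve $V_t+V_{xxx}=\partial_xg_1+g_2$ on the whole line, with $V=0$ for $t\ge2$. The smoothing estimates of [9, Theorem 3.5] give

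$$\|V\|_{L^\infty_tL^2_x}+\|V_x\|_{L^\infty_xL^2_t}\le C\big(\|g_1\|_{L^1_xL^2_t}+\|g_2\|_{L^1_tL^2_x}\big).$$

For $\operatorname{Re}s>0$, the function $\int e^{st}(w-V)\,dt$ lies in $L^2(-\infty,\xi')$ and solves $\varphi'''=s\varphi$. Only the principal cube root of $s$ has positive real part, so this function is a multiple of $e^{s^{1/3}x}$. Apply Plancherel's theorem and let $\operatorname{Re}s\to0$. It follows that $\|(w-V)_x(\cdot,x)\|_{L^2_t}$ is nondecreasing in $x<\xi'$.

By continuity of $w_x$, we conclude that $\|w_x(\cdot,0)\|_{L^2_t}\le C_K$. Together with $q=v_x+2v+v^2$ and (A.1), this proves the Claim.

*Step 4: choice of the scale.* Fix $N=N(K)$ so that the Claim gives $\omega(0,0,2)<\varepsilon_0^2$. For $P=(t,x)$ with $x\in\bar\Omega$ put

$$D(P)=r-\max\big(|t-t_0|^{1/3},|x-x_0|\big),\qquad m(\theta)=\max_{D(P)\ge0}\omega(P,\theta D(P)).$$

The function $m$ is continuous, and $m(0)=0$.

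Suppose $0<\theta\le1/N$ and $m(\theta)\le\varepsilon_0^2$. Given $P$ with $D(P)>0$, rescale about $P$ at scale $\rho=\theta D(P)/2$. On the cylinder of radius $N\rho$ about $P$ we have $D\ge D(P)/2$. Hence $\omega(\cdot,\rho)\le\varepsilon_0^2$ there. This cylinder meets at most one end of $\Omega$. If it meets the left end, apply $(t,x)\mapsto(-t,-x)$, which only changes the signs of $b$ and $f$. The other hypotheses of the Claim follow from $\mathcal N(t_0,r)\le K$ and $\rho\le r/N$.

The Claim gives $\omega(P,\theta D(P))<\varepsilon_0^2$ for every such $P$. So $m$ cannot reach $\varepsilon_0^2$ on $[0,1/N]$. We may therefore apply the Claim at $P=(t_0,x_0)$ with $\rho=r/(2N)$. Its second assertion is the lemma, with $c_K=(2N)^{-3}$. ∎

### A.2. Estimates for the Green's function

*Proof of Lemma 4.2.* Let $-v''+(q-\lambda)v=\varphi$, with the given boundary conditions. Multiplying by $\bar v$ and taking imaginary parts gives $\|v\|\le k^{-2}\|\varphi\|$.

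On an interval of length $d=c_k/\kappa$ with endpoint $x$ we have

$$\|v\|_\infty+d\|v'\|_\infty\le Cd^{-1/2}\|v\|+Cd\|v''\|_{L^1}.$$

Insert the equation. For small $c_k$, the term containing $(q-\lambda)v$ is absorbed on the left. Thus

$$|v(x)|+\kappa^{-1}|v'(x)|\le C_k\kappa^{1/2}(\|v\|+\|\varphi\|).\tag{A.3}$$

Duality gives the bounds on $G(x,\cdot)$ and $\partial_xG(x,\cdot)$.

Inequality (A.3) is local, so it also applies to $v=G(x,\cdot)$ on one side of $x$, with $\varphi=0$. The bounds on $g$ follow, because $g=v(x)$, $g_x=v'(x-)+v'(x+)$ and $v'(x-)-v'(x+)=1$. ∎

*Proof of Lemma 4.3.* Put $s=|q(x)-\lambda|\ge1$ and $D=\int_{x-w}^{x+w}q_x^2$. If $D\ge s^{5/2}$, Lemma 4.2 applies with $\kappa=2D^{1/5}$. Then $|g|+|\mu|^{-1}\le C_kD^{1/5}\le C_kD/s^2$, as required.

Otherwise put $d=\min(w,s^2/(4D))\ge\frac14s^{-1/2}$. For $|x'-x|\le d$ we have $|q(x')-q(x)|\le s/2$, so $|\mu(x')|$ is comparable to $\sqrt s$. Take $\zeta\in C_c^\infty(-1,1)$ equal to one near $0$, and define

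$$\varphi(x')=\frac1{2\mu(x)}\,\zeta\Big(\frac{x'-x}d\Big)\exp\Big(-\operatorname{sgn}(x'-x)\int_x^{x'}\mu\Big).$$

The exponential has modulus at most one. Differentiation gives

$$-\varphi''+(q-\lambda)\varphi=\delta_x+\mathcal R,\qquad|\mathcal R|\le C\big(|q_x|/s+1/d\big)\mathbf 1_{|x'-x|<d}.$$

Hence $\|\mathcal R\|^2\le Ce$. Moreover $\|G(x,\cdot)\|^2=k^{-2}|\operatorname{Im}g(x)|$. So $\epsilon=|g(x)-\frac1{2\mu(x)}|=|\int G\mathcal R|$ satisfies $\epsilon^2\le Ce(1+\epsilon)$. This gives the claim. ∎
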